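# Learning in a Society with a Common Atmosphere: When Is Efficiency Reached Quickly?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite-state learners who play two-person games from a finite list on an arbitrary weighted network. Each learner sees a common, payoff-irrelevant, i.i.d. atmosphere and a private signal, which may be only her own success or failure. A learning rule may randomize and may depend on the list of games, but not on the network. We ask how close the time average of total surplus, or of a potential, can come to its maximum within a time independent of the network and the initial states. For every nonconstant atmosphere, the infimum of the worst-case loss equals the largest cost of assigning the same action to players whose experiences are statistically identical. For a constant atmosphere, the loss is bounded away from zero unless the games become additively separable when redundant actions are deleted. For rational-valued games whose players see their roles and their partners' actions, the loss can be made to vanish exactly when the basic linear programming relaxation is tight. With payoff feedback alone, it can be made to vanish for the potential of supermodular games, but not for every list with a tight relaxation.

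**JEL Classification Numbers:** C73, D83, D85.

**Key Words:** Learning, Atmosphere, Networks, Efficiency, Speed of Convergence.

# 1. Introduction

This paper studies a society of decision makers who learn from experience, interact in pairs, and share one atmosphere. We ask when such a society can approach efficiency within a time that does not grow with its size. We show that, once the atmosphere fluctuates, there is only one obstacle. People with statistically identical experiences behave in statistically identical ways, and efficiency may require otherwise.

Matsushima (1998) considered a single decision maker who tries an uncertain action when the atmosphere in the society is merry enough relative to her state of mind. He characterized the reflecting-barrier rules under which she is efficient in the long run. In his model the atmosphere could just as well be a private lottery. But an entrepreneur's success usually depends on what her suppliers and customers do, and they are moved by the same atmosphere. The question of efficient learning then concerns the whole society. It also concerns time, since a long run that recedes as the population grows says little about a large economy.

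We fix a finite list of two-person games and an arbitrary finite feedback structure. The objective is a weighted sum of values attached to the links of a network, such as total surplus or a potential. All players follow one time-independent rule with finitely many states of mind. We measure the rule by its time-average loss, uniformly over networks and initial states.

Call a partition of the players *confounding* if members of a class have the same distribution of experiences whenever behavior is uniform within classes. Our main theorem says that, for every nonconstant i.i.d. atmosphere, the infimum of the loss over all rules is exactly the largest cost of treating the members of each class alike. One sequence of rules approaches this bound for all such atmospheres. With a constant atmosphere, the loss is bounded away from zero unless the interaction is inessential, even though private randomization is available.

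We then evaluate the condition. Suppose that values are rational and players see their roles and their partners' actions. Then efficient learning is possible exactly for the lists of games solved by the basic linear programming relaxation, and for all other lists even a planner's problem (with self-links allowed) is known to be NP-hard. When players see only their own payoffs, they can still nearly maximize the potential of games with strategic complementarities or with rival ventures. There are, however, games which informed players can learn and uninformed players cannot.

The previous works closest to ours fall into two groups. In evolutionary game theory, logit learning selects potential maximizers (Blume (1993)), but the speed of selection depends on the network (Ellison (1993), Montanari and Saberi (2010)). Kreindler and Young (2014) and Arieli, Babichenko, Peretz and Young (2020) obtained network-free bounds for the diffusion of innovations when the payoff gain is large enough relative to the noise. Marden, Young and Pao (2014) gave a payoff-based rule that maximizes welfare in the small-noise limit of a fixed interdependent game. These papers analyze particular rules, whereas we characterize what any rule in our class can do.

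In computer science, Yoshida (2011) showed that the basic linear program gives the best constant-time approximation for bounded-degree constraint problems. Butti and Dalmau (2021) and Barto and Butti (2022) showed that anonymous distributed algorithms solve exactly those constraint problems whose answers agree on locally indistinguishable instances. Their principle is the closest antecedent of our theorem. Their agents, however, know their constraints and exchange messages, with time and memory growing with the instance. Ours have bounded memory and arbitrary degrees, and may see only a noisy payoff. Proposition 12 shows that this changes the answer.

Our efficient rules are designed rules. They use the list of possible games and private randomization, and their memory and waiting time may be very large. We make no claim about their psychological realism or about incentives to follow them.

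Section 2 describes the society and Section 3 the learning rules. Section 4 states the main theorem, which Section 5 proves. Section 6 compares informed and uninformed learners.

# 2. Social Bandit Problem

Fix finite sets $A$ of actions, with $|A|\ge2$, $G$ of games, and $S$ of signals. Game $g$ has a *value* $\phi_g:A^2\to[-1,1]$, for example the players' average payoff or a potential. A *role* is a pair $r=(g,1)$ or $r=(g,2)$. A player in role $r$ who chooses $a$ against $b$ receives signal $s$ with probability $\pi_r(s\mid a,b)$. The signal need not reveal her role or her partner's action.

A *society* is a finite set $N$ of players with weights $w(i,j,g)\ge0$ on *links* $(i,j,g)$, $i\ne j$, summing to one. Let $w_i(j,r)$ be the weight of the link on which $i$ has role $r$ and partner $j$. We assume $W_i\equiv\sum_{j,r}w_i(j,r)>0$, and note that $\sum_iW_i=2$. Define
$$\Phi(a)\equiv\sum_{i,j,g}w(i,j,g)\phi_g(a_i,a_j),\qquad \Phi^*\equiv\max_{a\in A^N}\Phi(a).$$
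For a profile $p$ of independent mixed actions, $\Phi(p)$ is the expectation of $\Phi$.

In each period $t$, all players observe an integer *context* $c(t)$, drawn independently over time from a distribution $f$. The context represents the atmosphere. We call $f$ *degenerate* if it is concentrated on one context.

The players then choose actions. Each player $i$ independently draws one of her links, with probabilities $w_i(j,r)/W_i$, and receives a signal from it. If she chooses $a$ and the others follow $p$, her signal has distribution
$$\Pi_i(s\mid a,p)\equiv\sum_{j,r}\frac{w_i(j,r)}{W_i}\sum_b p_j(b)\pi_r(s\mid a,b).$$

# 3. Learning Rule

A *learning rule* is a triple $\Gamma=(X,\sigma,Q)$, where $X$ is a finite set of states of mind. In state $x$ and context $c$, a player chooses $a$ with probability $\sigma(a\mid x,c)$. After signal $s$ she moves to $x'$ with probability $Q(x'\mid x,c,a,s)$. All players use the same rule and randomize independently. Matsushima's reflecting-barrier rules are special cases.

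The *loss* of a rule is
$$\mathcal L(\Gamma,f)\equiv\limsup_{T\to\infty}\ \sup\Big\{\Phi^*-\frac1T\sum_{t=1}^T E\,\Phi(a(t))\Big\},$$
where the supremum is over all societies and all initial states.

The supremum is taken before the limit. Hence, if $\mathcal L(\Gamma,f)<\varepsilon$, there is a single $T$ such that the expected average shortfall is at most $\varepsilon$ in every society and in every window of $T$ periods. By Markov's inequality, the expected time until $\Phi\ge\Phi^*-2\varepsilon$ is then at most $2T$.

**Definition:** A sequence of rules $(\Gamma_m)$ is *efficient* with respect to $f$ if $\mathcal L(\Gamma_m,f)\to0$.

# 4. The Main Theorem

Partition the players of a society into classes, so that no link of positive weight lies within a class. A profile is *uniform* if it is constant on each class. The partition is *confounding* if
$$\Pi_i(\cdot\mid a,p)=\Pi_{i'}(\cdot\mid a,p)$$
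for all $i,i'$ in the same class, all actions $a$, and all uniform mixed profiles $p$. Define the *cost of equal treatment* by
$$\kappa\equiv\sup\Big\{\Phi^*-\max_{a\text{ uniform}}\Phi(a)\Big\},$$
where the supremum is over all societies and all confounding partitions. This index involves neither learning rules nor the atmosphere.

For example, let there be two actions, and let a link have value one when they differ and zero otherwise. Place six players on a directed cycle with equal weights, and put opposite players in the same class. This partition is confounding. Here $\Phi^*=1$, while uniform profiles yield at most $2/3$. Thus $\kappa\ge1/3$.

Confounding is a linear condition. Define vectors $\bar\pi_r$ and $\tilde\pi_r$ by
$$\bar\pi_r(s,a)\equiv\frac1{|A|}\sum_b\pi_r(s\mid a,b),\qquad \tilde\pi_r(s,a,b)\equiv\pi_r(s\mid a,b)-\bar\pi_r(s,a).$$

**Lemma 1:** *A partition with no link within a class is confounding if and only if*
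$$\frac1{W_i}\sum_{j,r}w_i(j,r)\bar\pi_r\qquad\text{and, for every class }L,\qquad \frac1{W_i}\sum_{j\in L,\,r}w_i(j,r)\tilde\pi_r$$
*depend on $i$ only through her class.*

**Proof:** Substituting $\pi_r=\bar\pi_r+\tilde\pi_r$ into $\Pi_i$ gives sufficiency. For necessity, first let everybody mix equally over $A$, which isolates the first vector. Then change the action of class $L$ to a pure action $b$, which isolates the second.

**Q.E.D.**

Call a set $B\subseteq A$ *sufficient* if in every society some maximizer of $\Phi$ uses only actions in $B$. The interaction is *inessential* if there is a sufficient $B$ on which every $\phi_g(a,b)$ is a function of $a$ plus a function of $b$. Otherwise it is *essential*.

**Theorem 2:**

(i) *For every rule $\Gamma$ and every $f$, $\mathcal L(\Gamma,f)\ge\kappa$. There is a sequence of rules $(\Gamma_m)$ such that*
$$\lim_{m\to\infty}\mathcal L(\Gamma_m,f)=\kappa\quad\text{for every nondegenerate }f.$$

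(ii) *If the interaction is essential, there is $\eta>0$ such that $\mathcal L(\Gamma,f)\ge\eta$ for every rule $\Gamma$ and every degenerate $f$.*

Part (i) reduces a question about all learning rules to a static one. Inefficient equilibria, noisy signals and unfavorable initial states add nothing to the cost of equal treatment. Part (ii) says that private randomization cannot replace the atmosphere.

**Corollary 3:** *For nondegenerate $f$, an efficient sequence exists if and only if $\kappa=0$. In that case one sequence is efficient with respect to every nondegenerate $f$.*

# 5. Proof of the Main Theorem

We begin with a standard large-population argument; see Ellison, Fudenberg and Imhof (2016) for the relation between such limits and fast convergence. Given a rule, a society, the contexts, and distributions $\nu_i(1)$ on $X$, define
$$p_i(t)(a)=\sum_x\nu_i(t)(x)\,\sigma(a\mid x,c(t)),$$
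$$\nu_i(t+1)(x')=\sum_{x,a,s}\nu_i(t)(x)\,\sigma(a\mid x,c(t))\,\Pi_i(s\mid a,p(t))\,Q(x'\mid x,c(t),a,s).\tag{1}$$

**Lemma 4:** $\mathcal L(\Gamma,f)\ge\Phi^*-\sup_tE\,\Phi(p(t))$.

**Proof:** Replace each player by $n$ copies, and divide the weight of each link equally among the $n^2$ pairs of copies. The maximum of the new society is at least $\Phi^*$. Draw the initial states of the copies of $i$ independently from $\nu_i(1)$.

Let $\hat p_i(t)$ be the empirical distribution of their actions. The value of the new society is $\Phi(\hat p(t))$, and a copy of $i$ choosing $a$ receives a signal distributed as $\Pi_i(\cdot\mid a,\hat p(t))$. Condition on the contexts. By the law of large numbers and induction on $t$, the empirical distributions of states and actions converge in probability to $\nu(t)$ and $p(t)$. By bounded convergence, the expected value in each period converges to $E\,\Phi(p(t))$. Now let $n\to\infty$ for each fixed $T$.

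**Q.E.D.**

The next proposition is the heart of part (i). It bounds the shortfall on a link by $\kappa$ plus two individual regrets, measured in scores which the players will be able to estimate.

Fix $\delta\in(0,1/|A|)$, and let $\Delta_\delta$ be the set of mixed actions giving every action probability at least $\delta$. A set of *impressions* is a finite set $Y$, $|Y|\ge2$, each element $y$ of which carries a vector in $\Delta_\delta$, also written $y$. Different impressions may carry the same vector. Let $e_a$ be the unit vector of action $a$.

**Proposition 5:** *There is $R$, depending on $\delta$ but not on $Y$, with the following property. For every $Y$ there are a lottery $\omega$ over maps $\rho:Y\to A$, and vectors $\ell(y,a)$ and $\ell(y,a,y')$ with entries in $[-R,R]$, such that the scores $\lambda_r(y,y')\in\mathbb R^A$ defined by*
$$\lambda_r(y,y')(a)\equiv\ell(y,a)\cdot\bar\pi_r+\ell(y,a,y')\cdot\tilde\pi_r$$
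*satisfy, for all $g,a,b$ and all $y\ne y'$,*
$$\phi_g(a,b)-E_\omega\phi_g(\rho(y),\rho(y'))\le\kappa+\lambda_{(g,1)}(y,y')\cdot(e_a-y)+\lambda_{(g,2)}(y',y)\cdot(e_b-y').\tag{2}$$

For part (ii) we need a society with two optima that cannot be connected one player at a time. Let $\psi(a)$ be the vector of the numbers $\phi_g(a_i,a_j)$ over all links, so that $\Phi(a)=w\cdot\psi(a)$.

**Proposition 6:** *If the interaction is essential, there are a society with all weights positive and vectors $\psi^0,\psi^1$ such that:*

(iii) *every maximizer $a$ has $\psi(a)$ in the segment $[\psi^0,\psi^1]$, and both endpoints occur;*

(iv) *$d\equiv\psi^1-\psi^0$ is nonzero on two links with no player in common.*

We first derive Theorem 2 from these propositions.

**Proof of Theorem 2(i):** Take a confounding partition and start all players in the same state. By induction in (1), $\nu(t)$ and $p(t)$ are uniform. No link lies within a class, so $\Phi(p(t))$ is the expected value of the uniform pure profile obtained by drawing one action for each class independently. Lemma 4 gives $\mathcal L(\Gamma,f)\ge\kappa$.

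For the converse, fix $m>|A|$ and let $\delta=1/m$. We construct $\Gamma_m$ such that
$$\mathcal L(\Gamma_m,f)\le\kappa+(4|A|+5)\delta\tag{3}$$
whenever $f$ gives probability at least $1/m$ to each of two contexts in $[-m,m]$. Every nondegenerate $f$ does so for large $m$. No constant below depends on the society.

*Impressions.* For a small $\varepsilon>0$, take a finite $\varepsilon$-dense subset of $\Delta_\delta$ in the Euclidean norm. Let $Y$ contain $\lceil1/\varepsilon\rceil$ copies of each of its points. For $x\in\Delta_\delta$, let $q_x$ be the distribution on $Y$ proportional to $\max\{0,2\varepsilon-|x-y|\}$. It is Lipschitz in $x$, is supported within $2\varepsilon$ of $x$, and gives no impression probability above $\varepsilon$.

Take $\omega$ and $\ell$ from Proposition 5. Since $\sum_b\tilde\pi_r(s,a,b)=0$, we may center each $\ell(y,\alpha,y')$ so that it also sums to zero over its coordinate $b$. This does not change the scores.

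*Choice.* A player has an *inclination* $x\in\Delta_\delta$. Suppose for the moment that everybody sees a fresh common *cue* $\chi$ in each period.

- With probability $1-\delta$, the cue is a map $\rho$ drawn from $\omega$. The player draws $y$ from $q_x$ and chooses $\rho(y)$.
- With probability $\delta$, the cue is an equiprobable pair $(y^*,b^*)\in Y\times A$. The player chooses $b^*$ with probability $q_x(y^*)/2$, and otherwise mixes equally over $A$.

In the second case let $\sigma(a)\ge1/(2|A|)$ be her probability of choosing $a$. After choosing $a$ and seeing $s$, she forms $\xi\in\mathbb R^A$ by
$$\xi(\alpha)=\frac1{\delta\sigma(a)}\sum_yq_x(y)\Big[\ell(y,\alpha)(s,a)+2|Y||A|\,\ell(y,\alpha,y^*)(s,a,b^*)\Big].$$
In the first case she sets $\xi=0$.

In the second case, against partner $j$ in role $r$, the signal $s$ has probability
$$\bar\pi_r(s,a)+\tfrac12q_{x_j}(y^*)\tilde\pi_r(s,a,b^*).$$
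Multiply this by the bracket and average over $b^*$. Both cross terms vanish by centering. Averaging over the cue therefore gives
$$E[\xi_i\mid x]=\sum_{j,r}\frac{w_i(j,r)}{W_i}\sum_{y,y'}q_{x_i}(y)q_{x_j}(y')\lambda_r(y,y').\tag{4}$$

*One period.* Let $a^*$ maximize $\Phi$, and put $z_i=(1-|A|\delta)e_{a_i^*}+\delta\mathbf 1\in\Delta_\delta$. Then $\Phi(z)\ge\Phi^*-4|A|\delta$. Define
$$H(x,\chi)\equiv E\Big[\Phi(a)+\sum_iW_i\,\xi_i\cdot(z_i-x_i)\ \Big|\ x,\chi\Big].$$

On each link $(i,j,g)$, average (2) over independent $a\sim z_i$, $b\sim z_j$, $y\sim q_{x_i}$ and $y'\sim q_{x_j}$. The scores are bounded independently of $Y$. Hence the event $y=y'$ costs $O(\varepsilon)$, as does replacing $z_i-y$ and $z_j-y'$ by $z_i-x_i$ and $z_j-x_j$. Choose $\varepsilon$ so that the total error is at most $\delta$. Cues of the second kind cost at most $2\delta$ in expected value. Summing over links and using (4),
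$$E_\chi H(x,\chi)\ge\Phi^*-\kappa-(4|A|+3)\delta\quad\text{for every }x.\tag{5}$$
Moreover, $H$ is bounded, and Lipschitz in $x$ for the distance $\max_i|x_i-x_i'|$, uniformly over societies.

*Updating.* We use online gradient ascent (Zinkevich (2003)). For a large $M$, restrict inclinations to a finite $M^{-2}$-dense subset of $\Delta_\delta$. The player projects $x+\xi/M$ onto $\Delta_\delta$ and moves to a nearest point $x'$ of this subset. For a constant $C$ independent of $M$, we have $|x'-x|\le C/M$ and
$$|x'-z_i|^2\le|x-z_i|^2-\frac2M\,\xi\cdot(z_i-x)+\frac C{M^2}.$$
Summing over periods and players, on every history,
$$\frac1T\sum_{t=1}^T\sum_iW_i\,\xi_i(t)\cdot(z_i-x_i(t))\le\frac{2M}T+\frac CM.\tag{6}$$

*Obtaining the cue from the atmosphere.* Take a prime $P>2m$. Under our assumption on $f$, all nontrivial Fourier coefficients of $c(t)$ modulo $P$ have modulus bounded away from one, uniformly in $f$. So the sum of the last $k$ contexts modulo $P$ converges to the equiprobable distribution, uniformly in $f$. By choosing $P$ and then $k$ large, we can define the cue $\chi(t)$ as a function of this residue, with a distribution as close as we wish to the required one. The state of mind consists of the inclination and the previous $k-1$ contexts modulo $P$.

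For $t\ge k$, all players compute the same cue, whatever their initial states. This cue is independent of $x(t-k+1)$, which is within $Ck/M$ of $x(t)$. Choose $P$ and $k$, and then $M\ge C/\delta$, so large that (5) and the regularity of $H$ give
$$E\,H(x(t),\chi(t))\ge\Phi^*-\kappa-(4|A|+4)\delta\quad\text{for all }t\ge k.$$
Average over $t\le T$ and subtract (6). The first $k-1$ periods contribute $O(k/T)$. Letting $T\to\infty$ gives (3).

**Q.E.D.**

**Proof of Theorem 2(ii):** Take the society of Proposition 6, and extend $\psi$ to mixed profiles by expectation. If a mixed profile $p$ is optimal, so is every pure profile in its support. For two such profiles differing in one player, the difference of the $\psi$'s is a multiple of $d$. It vanishes on all links not involving that player, so it is zero by (iv). Hence $\psi(p)$ belongs to the finite set $\psi(A^N)$.

Choose a number $\bar h$ strictly between $d\cdot\psi^0$ and $d\cdot\psi^1$ and outside $d\cdot\psi(A^N)$. Put $h(p)=d\cdot\psi(p)-\bar h$. For $\theta\in[-1,1]$, let $w_\theta$ be the normalization of $w+\theta\varepsilon d$. Here $\varepsilon>0$ is so small that $w_\theta$ is positive and every $w_\theta$-optimal profile is $w$-optimal.

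A $w_\theta$-optimal $p$ then has $h(p)\ne0$. It has $h(p)>0$ if $\theta=1$, and $h(p)<0$ if $\theta=-1$. Thus the shortfall of $p$ under $w_\theta$ has a positive minimum $\eta$ on the compact set
$$Z=\{(p,\theta):\ h(p)=0,\ \text{ or }\ \theta=1,\,h(p)\le0,\ \text{ or }\ \theta=-1,\,h(p)\ge0\}.$$

Now fix any rule and a constant context. Map $(\nu,\theta)$ to $(\nu',\theta')$, where $\nu'$ is given by (1) under $w_\theta$, and $\theta'$ is the point of $[-1,1]$ nearest to $\theta-h(p)$, with $p$ the profile generated by $\nu$. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point $(p,\theta)\in Z$, and recursion (1) yields $p(t)=p$ forever. Lemma 4 gives $\mathcal L(\Gamma,f)\ge\eta$.

**Q.E.D.**

It remains to prove the two propositions. Rounding on a finite set of fractional types is familiar from Raghavendra and Steurer (2009) and Yoshida (2011). The additional difficulty here is to obtain scores that can be estimated from signals and that remain bounded as $Y$ grows.

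Let $\mu$ be a distribution on tuples $(y,a,y',b,g)$ with $y\ne y'$. Regard it as a system of weights on links between players $(y,a)$ and $(y',b)$, with classes indexed by $y$. Put
$$F(y,a)=\sum_{j,r}\mu_{(y,a)}(j,r)\bar\pi_r,\qquad F(y,a,y')=\sum_{b,r}\mu_{(y,a)}((y',b),r)\tilde\pi_r.$$
Define the *defects*
$$D(y,a)=F(y,a)-y(a)\sum_{a'}F(y,a'),\qquad D(y,a,y')=F(y,a,y')-y(a)\sum_{a'}F(y,a',y').$$
Each kind of defect sums to zero over $a$. Let $\|D\|$ be the sum of the absolute values of all their entries. The next lemma shows that a nearly confounding partition can be made exactly confounding at a proportionate cost.

**Lemma 7:** *There is $R$, independent of $Y$ and $\mu$, such that some $\rho:Y\to A$ satisfies*
$$E_\mu\big[\phi_g(a,b)-\phi_g(\rho(y),\rho(y'))\big]\le\kappa+R\|D\|.$$

**Proof:** Fix linear right inverses, on their ranges, of the maps $t\mapsto\sum_rt_r\tilde\pi_r$ and $t\mapsto\sum_rt_r(\bar\pi_r,\tilde\pi_r)$. We add links in two steps.

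First, for each ordered pair $y\ne y'$, use the first inverse to write $D(y,a,y')=\sum_rt_r(a)\tilde\pi_r$. By linearity $\sum_at_r(a)=0$. Let $\varepsilon=\max_{a,r}|t_r(a)|/\delta$. For all $a,b,r$, add the nonnegative weight
$$\big(\varepsilon y(a)-t_r(a)\big)\,y'(b)$$
to the link on which $(y,a)$ has role $r$ against $(y',b)$. This cancels $D(y,a,y')$ and changes $D(y,a)$ by $-\sum_rt_r(a)\bar\pi_r$. It changes no defect of class $y'$, because $(y',b)$ receives weight $\varepsilon y'(b)$ in each role.

Second, fix $y$, and let $n_r(a)$ be the current total weight of $(y,a)$ in role $r$. All defects $D(y,a,y')$ now vanish, so
$$(D(y,a),0)=\sum_r\Big[n_r(a)-y(a)\sum_{a'}n_r(a')\Big](\bar\pi_r,\tilde\pi_r).$$
We may therefore use the second inverse to write this vector as $\sum_rt_r(a)(\bar\pi_r,\tilde\pi_r)$. Define $\varepsilon$ from these coefficients as before. Introduce a new player, forming a class by herself, and give $(y,a)$ weight $\varepsilon y(a)-t_r(a)$ in role $r$ against her. This cancels $D(y,a)$ and creates no defect toward the new class.

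The total added weight $\zeta$ is at most $C\|D\|/\delta$, where $C$ depends only on $\pi$. Since $\sum_s\bar\pi_r(s,a)=1$, the total weight of player $(y,a)$ is now $y(a)$ times that of her class. Delete players of zero weight and normalize. By Lemma 1, the partition is confounding.

Compare a profile in which every $(y,a)$ chooses $a$ with a best uniform profile $\rho$. The definition of $\kappa$ gives
$$E_\mu\phi_g(a,b)-\zeta\le E_\mu\phi_g(\rho(y),\rho(y'))+\zeta+(1+\zeta)\kappa.$$
As $\kappa\le2$, we can take $R=4C/\delta$.

**Q.E.D.**

**Proof of Proposition 5:** Set $\ell(y,a,y)=0$. By the definition of the defects,
$$E_\mu\big[\lambda_{(g,1)}(y,y')\cdot(e_a-y)+\lambda_{(g,2)}(y',y)\cdot(e_b-y')\big]=\ell\cdot D.$$
The maximum of this expression over $\ell$ with entries in $[-R,R]$ is $R\|D\|$. By Lemma 7, for every $\mu$ some $(\omega,\ell)$ satisfies (2) in $\mu$-expectation. The expected difference between the two sides of (2) is affine in $\mu$ and affine in $(\omega,\ell)$, and both range over polytopes. By the minimax theorem, one $(\omega,\ell)$ works for every $\mu$, in particular for every point mass.

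**Q.E.D.**

We turn to Proposition 6, ignoring the normalization of weights. Suppose the interaction is essential, and let $B$ be a minimal sufficient set. Then $|B|\ge2$. By minimality, for each $b\in B$ there is a society $J_b$ in which every optimal $B$-valued profile uses $b$. Define
$$V(b)\equiv\big(\phi_g(b,b'),\phi_g(b',b)\big)_{g\in G,\,b'\in B}.$$
The next lemma extracts a coordination problem from the games. Its adjacency argument follows an idea of Thapper and Živný (2016).

**Lemma 8:** *The vectors $V(b)$ are distinct. There are a game $g$, strictly positive vectors $\beta,\beta'$, and actions $a\ne a'$, $b\ne b'$ such that the maximizers on $B^2$ of*
$$(\alpha,\alpha')\mapsto\phi_g(\alpha,\alpha')+\beta\cdot V(\alpha)+\beta'\cdot V(\alpha')$$
*are exactly $(a,b)$ and $(a',b')$.*

**Proof:** In $J_b$, take an optimal $B$-valued profile with the fewest players choosing $b$. Any switch within $B$ by one of them strictly lowers $\Phi$. So $b$ uniquely maximizes $\beta\cdot V$ for some $\beta\ge0$, and hence for an open set of positive $\beta$. It follows that the $V(b)$ are distinct and no three are collinear.

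Call two actions *adjacent* if they are exactly the maximizers of $\beta\cdot V$ for some positive $\beta$. Three actions tie only on finitely many subspaces of codimension two, whose complement in the positive orthant is path connected. Along a path in this complement, the maximizers stay in one component of the adjacency graph. Hence that graph is connected.

The *cross differences*
$$\phi_g(a,b)+\phi_g(a',b')-\phi_g(a,b')-\phi_g(a',b)$$
add along paths of the graph, and they do not all vanish on $B$. So one of them is positive for some adjacent pairs $\{a,a'\}$ and $\{b,b'\}$, suitably labelled. On this $2\times2$ block, $\phi_g$ is a positive multiple of the indicator of the diagonal, plus a separable function.

Take large multiples of the vectors witnessing adjacency, which excludes all other actions. Add fixed vectors that cancel the separable function up to a constant. This is possible because $V(a)\ne V(a')$ and $V(b)\ne V(b')$.

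**Q.E.D.**

The last lemma supplies players whose actions are fixed up to a relabelling.

**Lemma 9:** *There is a society $J$ with an optimal $B$-valued profile $a^0$ using every action of $B$ at least twice, such that every optimal $B$-valued profile equals $\tau\circ a^0$ for a permutation $\tau$ of $B$ that preserves all $\phi_g$.*

**Proof:** Take the disjoint union of $|B|+1$ copies of each $J_b$, and add small generic positive weights on all links. All optimal $B$-valued profiles then have the same $\psi$. They were optimal before the perturbation, so they use each action at least $|B|+1$ times.

Fix one of them, $a^0$, and let $a$ be another. For each $b$, some two players who choose $b$ in $a^0$ choose a common action $\tau(b)$ in $a$. Equality of $\psi$ on links among these players gives $\phi_g(\tau b,\tau b')=\phi_g(b,b')$ for all $g,b,b'$. Since the $V(b)$ are distinct, $\tau$ is a permutation. Equality on the links between any player $i$ and these players gives $V(a_i)=V(\tau a_i^0)$. Hence $a_i=\tau a_i^0$.

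**Q.E.D.**

**Proof of Proposition 6:** Add to $J$ two players $i^*,j^*$, joined by the game $g$ of Lemma 8 with weight $\varepsilon$. Each coordinate of $\beta$ specifies a role and a partner's action. Link $i^*$, in that role, to a player of $J$ who chooses that action in $a^0$, with $\varepsilon$ times the coordinate as weight. Do the same for $j^*$ and $\beta'$, using other players of $J$.

For small $\varepsilon$, an optimal $B$-valued profile is optimal on $J$. The permutations in Lemma 9 preserve $\psi$. By Lemma 8, the optimal $B$-valued profiles therefore yield exactly
$$\psi^0=\psi(a^0,a,b)\quad\text{and}\quad\psi^1=\psi(a^0,a',b').$$
Since $V(a)\ne V(a')$ and $V(b)\ne V(b')$, (iv) holds for two links of positive weight. Add a very small weight to every link, and adjust one of those two links to preserve $w\cdot d=0$.

For all $w'$ near the resulting positive $w$, sufficiency of $B$ gives
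$$\max_{\hat a\in A^N}w'\cdot\psi(\hat a)=\max\{w'\cdot\psi^0,\ w'\cdot\psi^1\}.$$
Hence, for any $w$-optimal $\hat a$, no linear functional is larger at $\psi(\hat a)$ than at both $\psi^0$ and $\psi^1$. This gives (iii).

**Q.E.D.**

# 6. Discussion: Informed and Uninformed Learners

We now evaluate $\kappa$ under different kinds of feedback. Given a confounding partition and a maximizer $a^*$, let $x_K$ denote the distribution of $a_i^*$ in class $K$, with weights proportional to $W_i$.

First suppose that learners are *informed*: the signal reveals the role and the partner's action. Let $\phi_g^+(x,x')$ be the largest expectation of $\phi_g$ over joint distributions with marginals $x,x'$. The *basic linear programming relaxation* maximizes
$$\Phi^+(x)\equiv\sum_{i,j,g}w(i,j,g)\,\phi_g^+(x_i,x_j).$$
A *compromise* is a random commutative operation $\circ$ on $A$ such that, for all $g,a,b,a',b'$,
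$$E\,\phi_g(a\circ a',\,b\circ b')\ge\tfrac12\big[\phi_g(a,b)+\phi_g(a',b')\big].\tag{7}$$
It is known elsewhere as a binary symmetric fractional polymorphism.

We use two published results. Both concern rational $\phi_g$ and allow self-links, that is, terms $\phi_g(a_i,a_i)$, relaxed to $\phi_g^+(x_i,x_i)$. Kolmogorov, Thapper and Živný (2015, Theorem 5) proved that $\max\Phi^+=\Phi^*$ in all instances if and only if a compromise exists. Thapper and Živný (2016) proved that otherwise maximizing $\Phi$ is NP-hard.

**Proposition 10:** *For informed learners, $\kappa$ is the supremum of $\max\Phi^+-\Phi^*$ over societies. If the values are rational, $\kappa=0$ if and only if a compromise exists.*

**Proof:** The vectors $\tilde\pi_r$ are nonzero with disjoint supports. By Lemma 1, confounding means that $\sum_{j\in L}w_i(j,r)/W_i$ depends on $i$ only through her class, for all $L$ and $r$.

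Hence the actions of $a^*$ on the $g$-links from $K$ to $L$ have marginals $x_K$ and $x_L$. So $\Phi^*$ is at most the relaxed value of the society obtained by merging each class into one player. The pure profiles of that society are the uniform profiles. This bounds $\kappa$ from above.

Conversely, given a society and $x$, split player $i$ into players $(i,a)$ with $x_i(a)>0$. Split each link according to a joint distribution attaining $\phi_g^+(x_i,x_j)$. The partition by $i$ is confounding. The profile $(i,a)\mapsto a$ yields $\Phi^+(x)$, while uniform profiles yield at most the original $\Phi^*$. This proves the formula.

For the last claim, it suffices to show that tightness without self-links implies tightness with them. In an instance with self-links, let $\Psi(p)$ be the value when the two ends of every link draw independently from $p$, and let $p$ maximize $\Psi$. Replicate $n$ times as in Lemma 4, and delete the remaining self-links, whose weight is at most $1/n$. Tightness gives $\max\Phi^+\le\Psi(p)$ as $n\to\infty$.

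In particular $\Phi^+(p)\le\Psi(p)$, so the product distribution is optimal on each link of positive weight. Its support contains that of every joint distribution with the same marginals. All of these are therefore optimal, including the diagonal one on a self-link. Drawing one action for each player from $p$ thus yields $\Psi(p)\ge\max\Phi^+$ in expectation.

**Q.E.D.**

Next suppose that learners are *uninformed*, as in Matsushima's model: the signal is only the player's own random payoff, with mean $u_r(a,b)$. Assume that $\phi_g$ is a potential. Write $A=\{0,\dots,n\}$, normalize $\phi_g(0,0)=0$, and let $v_r(a,b)=u_r(a,b)-u_r(0,b)$. If $r=(g,1)$ and $r'=(g,2)$, the potential property says
$$\phi_g(a,b)=v_r(a,0)+v_{r'}(b,a)=v_{r'}(b,0)+v_r(a,b).\tag{8}$$

**Proposition 11:** *For uninformed learners in potential games, $\kappa=0$ under either of the following conditions.*

(v) *Complementarity: for some order on $A$, every $\phi_g$ is supermodular.*

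(vi) *Rival ventures: $v_r(a,b)\ge v_r(a,0)$ for all $r,a,b$, and $v_r(a,b)+v_r(a',b)\le0$ whenever $a,a'$ are distinct and nonzero.*

*If the values are rational and $G$ contains, for each action $\alpha$, a game with value $1\{a=\alpha\}$, then (v) is also necessary.*

Condition (vi) describes a safe action $0$ and several uncertain ones, at most one of which is profitable against any given partner. It is the maximization form of $k$-submodularity (Huber and Kolmogorov (2012)). The last hypothesis allows arbitrary private tastes.

**Proof:** Fix a confounding partition. For every action $a$ and uniform profile $b$,
$$\frac1{W_i}\sum_{j,r}w_i(j,r)\,v_r(a,b_j)\quad\text{is constant within each class.}\tag{9}$$

(v) Label the actions in the given order. Then $\phi_g(a,b)$ equals $\phi_g(a,0)+\phi_g(0,b)$ plus a nonnegative combination of the products $1\{a\ge k\}1\{b\ge l\}$, $k,l\ge1$.

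Take differences in (9). Within class $K$, the total coefficient joining $1\{a_i\ge k\}$ to the indicators $1\{a_j\ge l\}$, $j\in L$, is proportional to $W_i$. The same holds with $K$ and $L$ exchanged. At $a^*$, these terms therefore sum to at most their total coefficient times
$$\min\{x_K(a\ge k),\ x_L(a\ge l)\}.$$
Let each class $K$ choose the $c$-quantile of $x_K$, for one $c$ drawn uniformly from $[0,1]$, as in Lovász (1983). This attains all these bounds in expectation. By (9), it also preserves the total of the remaining terms. So some uniform profile is optimal.

(vi) Let $m_K$ be a most frequent nonzero action under $x_K$, and put
$$\theta_K=\max\Big\{0,\ x_K(m_K)-\sum_{a\ne0,m_K}x_K(a)\Big\}.$$
For $a$ in the support of $x_K$, define a linear functional $\Lambda_K^a$ on functions $v:A\to\mathbb R$, with $\Lambda_K^0=0$.

- If $\theta_K>0$, let $\Lambda_K^a(v)=v(m_K)$ for $a=m_K$, and $\Lambda_K^a(v)=-v(m_K)$ for other nonzero $a$.
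- If $\theta_K=0$, arrange the nonzero actions as arcs of lengths $x_K(a)$ around a circle. No arc exceeds half of it, so the actions $a,a'$ at a random pair of antipodal points differ almost surely. Let $\Lambda_K^a(v)=\frac12\big(v(a)-E[v(a')\mid a]\big)$.

In both cases $\sum_ax_K(a)\Lambda_K^a(v)=\theta_Kv(m_K)$. Also $\Lambda_K^a(v)\ge v(a)$ whenever $v=v_r(\cdot,b)$.

Order the classes by decreasing $\theta_K$. Let $\bar m_K=m_K$ if $\theta_K>0$, and $\bar m_K=0$ otherwise. Consider a link with role $r$ and action $a$ in $K$, and role $r'$ and action $b$ in a later class $L$. Its value is at most
$$\Lambda_K^a\big(v_r(\cdot,0)\big)+\Lambda_L^b\big(v_{r'}(\cdot,\bar m_K)\big).\tag{10}$$

To see this, suppose first that $\theta_K>0$. For $a\in\{0,m_K\}$, use the first expression in (8). For other $a$, use the second, with $v_r(a,b)\le-v_r(m_K,0)$ and $v_{r'}(b,0)\le v_{r'}(b,m_K)$. If $\theta_K=\theta_L=0$, average the two expressions in (8), and use $v_r(a,b)\le-v_r(a',0)$ for nonzero $a$, together with its counterpart for $b$.

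Sum (10) over links at $a^*$, and apply (9) to each class. The sum equals the weighted sum over links of
$$\theta_Kv_r(m_K,0)+\theta_Lv_{r'}(m_L,m_K).$$
This is the expectation of $\Phi$ when class $K$ chooses $m_K$ if $c\le\theta_K$ and the safe action otherwise, for a common $c$ uniform on $[0,1]$. That is Matsushima's threshold choice, and it yields uniform profiles. Hence $\kappa=0$.

*Necessity.* Making the learners informed only removes confounding partitions. So $\kappa=0$ gives a compromise by Proposition 10. The private tastes force $a\circ a'$ to equal $a$ or $a'$ with probability one half each. If the cross difference of $(a,b),(a',b')$ is positive, (7) then forces $a\circ a'=a$ exactly when $b\circ b'=b$.

Fix an operation in the support. For $a\ne a'$, write $a\succ a'$ if $a\circ a'=a$. Cross differences are nonnegative whenever $a\succ a'$ and $b\succ b'$. They sum to zero around a directed cycle, so they vanish whenever either pair lies in a strongly connected component. Order the components by $\succ$, and the actions within a component arbitrarily. Every $\phi_g$ is then supermodular. (For this last step, compare Kolmogorov, Thapper and Živný (2015, Appendix A).)

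**Q.E.D.**

For instance, a two-action coordination game together with private tastes for both actions has $\kappa=0$, and its interaction is essential. By Theorem 2, an efficient sequence exists for it if and only if the atmosphere fluctuates.

Finally, we show that ignorance of the game can be costly even when the planner's problem is easy.

**Proposition 12:** *There is a list of common-interest games for which $\kappa=0$ when learners are informed, but $\kappa\ge1/12$ when they see only a payoff of $\pm1$ with mean $\phi_g$. The inequality persists if they also see their side and their partner's action.*

**Proof:** Let $n=217$. An action is a set of at most six projects from $\{1,\dots,n\}$. For each pair $(i,j)$, let $M^{ij}$ be the doubly stochastic matrix with entry $1$ at $(i,j)$, zeros elsewhere in row $i$ and column $j$, and $1/(n-1)$ in all other places. Define
$$12\,\phi_{ij}(a,b)=-|a|-|b|+3\sum_{k\in a,\ l\in b}M^{ij}_{kl}.$$
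The last term is supermodular and lies between $0$ and $3(1+36/216)=7/2$.

Toss one coin to choose between union and intersection. Let $a\circ a'$ be the chosen operation if $|a\cup a'|\le6$, and the empty set otherwise. If both $a\cup a'$ and $b\cup b'$ are actions, (7) follows from supermodularity. If $|a\cup a'|\ge7$, then
$$12\big[\phi_{ij}(a,b)+\phi_{ij}(a',b')\big]\le-7-|b|-|b'|+7\le24\,E\,\phi_{ij}(\emptyset,\,b\circ b').$$
The remaining case is symmetric. So a compromise exists, and $\kappa=0$ for informed learners.

Now take $n$ players on each side, and let left player $i$ and right player $j$ play $\phi_{ij}$, with equal weights. The average of $M^{ij}$ over either index has all entries $1/n$. Every player thus faces the average game
$$\tfrac1{12}\big(-|a|-|b|+3|a||b|/n\big)\le0.$$
Under either of the stated signals, the partition into the two sides is therefore confounding, and uniform profiles yield at most zero. The profile in which $i$ chooses $\{i\}$ and $j$ chooses $\{j\}$ yields $1/12$.

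**Q.E.D.**
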